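# SWITCHING AMONG FINITELY MANY AFFINE INVARIANT RATIONAL METHODS OF HIGH ORDER: ALMOST SURE CONVERGENCE FOR POLYNOMIALS WITH SIMPLE ZEROS, AND FAILURE FOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We decide whether switching among finitely many high order methods can remove the need for a good initial point. The methods considered have no memory, are rational in a fixed number of function and derivative values, are affine invariant, and converge superlinearly on a uniform ball. In one complex variable we construct five such methods of order six. A suitable random choice among them converges almost surely, for every nonlinear polynomial with simple zeros and all but countably many initial points. In two or more complex variables, every finite family of such methods fails on an open set of polynomial systems and initial points, whatever the switching rule.

**KEYWORDS:** High order methods; global convergence; random iteration; affine invariance.

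**AMS Subject Classification:** 65H04, 65H10, 37F10, 37H12.

## 1. Introduction

Consider the three step methods

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad T_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-W_1(T_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-W_2(T_n)F'(x_n)^{-1}F(z_n)
\end{aligned}\tag{1.1}
$$

for finding a solution $\alpha$ of $F(x)=0$. Each of the following choices gives order six:

$$W_1(t)=-\tfrac12+\tfrac98t^{-1}+\tfrac38t,\qquad W_2(t)=\tfrac{11}8-\tfrac94t^{-1}+\tfrac{15}8t^{-2},\tag{1.2}$$

$$W_1(t)=\tfrac58+\tfrac38t^{-2},\qquad W_2(t)=\tfrac{11}8-\tfrac94t^{-1}+\tfrac{15}8t^{-2},\tag{1.3}$$

$$W_1(t)=\tfrac{23}8-3t+\tfrac98t^2,\qquad W_2(t)=\tfrac52-\tfrac32t.\tag{1.4}$$

The first two come from [5] and the third from [13]. Argyros and George [1] compared convergence balls for these methods (we have corrected misprints in their displays). Their concern was the choice of the initial point, and they report that the best method changes with the equation.

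This suggests keeping several methods and changing from one to another during the iteration, so that one may succeed where another fails. For these three methods the idea does not work.

**Example 1.1.** Let

$$f(x)=\tfrac{27}2x^5-\tfrac{45}2x^4+10x^3+x-1.$$

Then $f'\ge1$ on $\mathbb R$ and $f(0)=-1$. Yet $0$ is a superattracting fixed point of all three methods (see Section 4). If $x_0$ is near $0$, the iterates tend to $0$ in whatever order the methods are applied.

We ask whether *some* finite family of high order methods solves polynomial equations of all degrees from essentially every initial point.

One method cannot. Wasilkowski [16] ruled out global convergence for stationary iterations using linear information. McMullen [10] proved that for each degree $d\ge4$, no iteration rational in the variable and the coefficients converges on an open dense set of polynomials and initial points. The Ehrlich–Aberth iteration was recently shown to fail on an open set as well [3]. Known remedies include complex conjugation [14] and sets of initial points that grow with the degree [4].

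The closest positive result is due to Sumi [15]. The iteration $x\mapsto x-\lambda f(x)/f'(x)$, with $\lambda$ drawn at each step from a suitable absolutely continuous distribution, converges almost surely for every polynomial, outside a finite set of initial points. It uses a continuum of methods and converges linearly.

We answer the question for the methods that satisfy conditions (B) of Section 2, namely rationality, affine invariance and a uniform ball of superlinear convergence. The answer depends on the dimension.

* In one complex variable, each of (1.2)–(1.4) belongs to an explicit family of five sixth order methods for which random switching converges almost surely. This holds for every polynomial of degree at least two with simple zeros, outside a countable set of initial points. Neither the methods nor the probabilities depend on the degree (Theorem 2.1).
* In $\mathbb C^k$, $k\ge2$, every finite family has an open region, free of solutions, from which no switching rule escapes. This happens for a polynomial automorphism with Jacobian determinant one, and for all nearby systems (Theorem 3.1).

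Both results turn on quotients of successive corrections. In one variable such quotients detect an iteration that begins to converge rapidly and then stops doing so. In several variables their denominators necessarily vanish on some nearly linear problems, which a convergence ball forbids.

Section 2 treats one variable, Section 3 treats systems, and Section 4 contains examples.

## 2. Global convergence

Let $U(a,r)$ be the open Euclidean ball in $\mathbb C^k$, and let $\mathcal P_d$ be the space of polynomial maps $\mathbb C^k\to\mathbb C^k$ of degree at most $d$. Write $J^sF=(F,F',\dots,F^{(s)})$. A *rational method* $M$ is given by integers $q,s\ge1$ and rules

$$y_1=x,\qquad y_{i+1}=R_i\big(x,J^sF(y_1),\dots,J^sF(y_i)\big)\quad(1\le i\le q),\qquad M_F(x)=y_{q+1}.\tag{2.1}$$

Each $R_i$ is a vector polynomial divided by a scalar polynomial. The point $y_{i+1}=y_{i+1}(x,F)$ is *defined* if none of the first $i$ denominators vanishes.

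We call $M$ *admissible of order* $p>1$ if the following conditions (B) hold for polynomial maps $F$.

**(b1)** $M_F(x)$ is defined for at least one pair $(x,F)$.

**(b2)** If $L$ is an invertible affine map and $A$ an invertible linear map, then $y_i(Lx,A\circ F\circ L^{-1})=L(y_i(x,F))$ whenever both sides are defined.

**(b3)** There are $\varepsilon,\rho,C>0$ with the following property. Suppose that $F(\alpha)=0$, that $\|F'-I\|\le\varepsilon$ on $U(\alpha,1)$, and that $\|x-\alpha\|\le\rho$. Then every $y_i$ that is defined lies in $U(\alpha,1)$, and, if $M_F(x)$ is defined,

$$\|M_F(x)-\alpha\|\le C\|x-\alpha\|^p.$$

Methods (1.2)–(1.4) are admissible of order six. Conditions (b1) and (b2) are clear. For small $\varepsilon$ we have $T_n=I+O(\varepsilon)$ and $W_1(1)=W_2(1)=1$, so all substeps lie within distance $\|x-\alpha\|$ of $\alpha$. Thus $M_F-\alpha$ is holomorphic and bounded on a fixed ball. It vanishes to order six at $\alpha$ [5, 13], and the Schwarz lemma gives (b3).

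For the rest of this section let $k=1$. We need one condition at infinity.

**(c)** For each $d\ge2$ there is an algebraic number $m_d\in(0,1-1/d]$ such that, for every polynomial $f$ of degree $d$, $M_f(x)$ is defined for large $|x|$ and $M_f(x)/x\to m_d$ as $x\to\infty$.

Methods (1.2)–(1.4) satisfy (c). Indeed, the limit is the rational number

$$m_d=\zeta\Big(1-\frac{W_2(\tau)\zeta^{d-1}}d\Big),\qquad \zeta=1-\frac{W_1(\tau)}d,\qquad \tau=\Big(1-\frac2{3d}\Big)^{d-1}.$$

Here $\frac12<e^{-2/3}<\tau<1$, so $1\le W_1(\tau)\le\frac{17}8$ and $1\le W_2(\tau)\le\frac{35}8$. For $d=2$ we have $\tau=\frac23$, and the upper bounds improve to $\frac{47}{32}$ and $\frac{71}{32}$. In all cases $0<\zeta\le1-1/d$, hence $\zeta^{d-1}\le\frac12$ and $0<m_d<\zeta$.

Given $M$ and $f$, put

$$h=\frac f{f'},\qquad \Delta(x)=M_f(x)-x,\qquad \Lambda=200\pi .$$

With $M_f^2=M_f\circ M_f$, define five methods by

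$$
\begin{aligned}
G_0(x)&=M_f(x),\\
G_j(x)&=M_f(x)+\Lambda e^{2\pi\mathrm i j/3}\,\Delta(M_f^2(x))\left(\frac{\Delta(x)}{\Delta(M_f(x))}\right)^4,\qquad j=1,2,3,\\
G_4(x)&=M_f(x)+\frac{h(x)\,h(M_f(x))}{\Delta(x)}.
\end{aligned}\tag{2.2}
$$

We use only that $\Lambda$ is transcendental and that $512\le\Lambda<997$.

**Theorem 2.1.** *Let $M$ be admissible of order $p\ge4$ in one variable and satisfy (c). Then $G_0,\dots,G_4$ are admissible of order $p$.*

*Let $j_0,j_1,\dots$ be independent, taking the values $0,\dots,4$ with fixed positive probabilities $\kappa_0,\dots,\kappa_4$, where $\kappa_1+\kappa_2+\kappa_3\le10^{-3}$. For every complex polynomial $f$ of degree at least two with simple zeros, there is a countable set $E_f$ such that, for $x_0\in\mathbb C\setminus E_f$, the sequence*

$$x_{n+1}=G_{j_n}(x_n)$$

*is well defined and converges almost surely to a zero $\alpha$ of $f$. Moreover, almost surely, $|x_{n+1}-\alpha|\le C_f|x_n-\alpha|^p$ for all large $n$.*

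Fix such an $f$, of degree $d$, and write $m=m_d$. By (c), the formulas (2.2) are defined for large $|x|$, and therefore outside a finite set. Also $G_j(x)/x\to\mu_j$ as $x\to\infty$, where

$$\mu_0=m,\qquad \mu_j=m-\Lambda e^{2\pi\mathrm i j/3}\,\frac{1-m}{m^2}\quad(j=1,2,3),\qquad \mu_4=m-\frac m{d^2(1-m)}.\tag{2.3}$$

The numbers $\mu_1,\mu_2,\mu_3$ are transcendental, and $m/2\le\mu_4<m$. So each $G_j$ extends to a nonconstant rational map of the Riemann sphere that fixes $\infty$. We call a set *invariant* if all five maps send it into itself.

**Lemma 2.2.** *Every nonempty compact invariant set $X\subset\mathbb C$ contains a zero of $f$.*

*Proof.* Suppose not. Then $h$ has no zero in $X$. A zero of $\Delta$ in $X$ would therefore be a pole of $G_4$, contrary to invariance. By compactness, $|\Delta|$ is bounded above and away from zero on $X$.

Choose $x\in X$ with the largest real part, and put $u_i=|\Delta(M_f^i(x))|$ for $i\ge0$. For any complex number $c$, one of the three numbers $e^{2\pi\mathrm i j/3}c$ has real part at least $|c|/2$. Since $G_j(M_f^i(x))\in X$ for $j=1,2,3$, we get

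$$\frac\Lambda2\,u_{i+2}\Big(\frac{u_i}{u_{i+1}}\Big)^4\le\operatorname{Re}\big(x-M_f^{i+1}(x)\big)\le u_0+\dots+u_i.\tag{2.4}$$

The $u_i$ are bounded, so there is a first index $n$ with $u_{n+1}<2u_n$. Then $u_0+\dots+u_n\le2u_n$. Put $w_i=u_i/(8u_n)$. We have

$$w_n=\tfrac18,\qquad w_{n+1}<\tfrac14,\qquad w_0+\dots+w_n\le\tfrac14,$$

and (2.4) gives

$$w_{i+2}\le\frac{w_0+\dots+w_i}{256}\Big(\frac{w_{i+1}}{w_i}\Big)^4.\tag{2.5}$$

We claim that $w_{i+1}\le w_i^2$ for all $i\ge n+1$. First, (2.5) with $i=n$ gives $w_{n+2}\le16w_{n+1}^4\le w_{n+1}^2$. Suppose the claim holds for the indices $n+1,\dots,i$. Then

$$w_0+\dots+w_i\le\tfrac14+\sum_{l\ge1}4^{-l}<1,$$

and (2.5) yields

$$w_{i+2}\le w_{i+1}^2\Big(\frac{w_{i+1}}{w_i^2}\Big)^2\le w_{i+1}^2.$$

This proves the claim. Hence $u_i\to0$, which contradicts the lower bound for $|\Delta|$. □

The next lemma uses a device familiar from the study of groups of conformal germs [7]: multipliers that generate a dense group produce dense orbits.

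**Lemma 2.3.** *If $K$ is a closed invariant subset of the sphere and $K\cap\mathbb C$ is unbounded, then $K$ is the whole sphere.*

*Proof.* Let $S$ be the closed subsemigroup of $\mathbb C^*=\mathbb C\setminus\{0\}$ generated by the $\mu_j$. We have $|\mu_0|<1<\operatorname{Re}\mu_1$.

First, $S$ is a group. Given $a\in S$, take $b=\mu_0$ if $|a|\ge1$ and $b=\mu_1$ otherwise. The group $\mathbb C^*/b^{\mathbb Z}$ is compact, so $a^{n_i}b^{l_i}\to1$ for some integers $n_i\to\infty$ and $l_i$. Comparing moduli shows that $l_i\ge0$ for large $i$. Thus $a^{-1}=\lim a^{n_i-1}b^{l_i}\in S$.

Since $m$ is algebraic and $\mu_3$ is real and transcendental, $\log(\mu_3^2)/\log m$ is irrational. So $S$ contains $(0,\infty)$. The quotient $\mu_1/\overline{\mu_1}$ is a nonconstant Möbius function of $\Lambda$ with algebraic coefficients, so it is not a root of unity. It follows that $S=\mathbb C^*$.

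Let $K_\infty$ consist of all limits $w\in\mathbb C^*$ of sequences $m^{n_i}\xi_i$ with $\xi_i\in K\cap\mathbb C$ and $n_i\to\infty$. It is closed in $\mathbb C^*$, and it is nonempty because $K\cap\mathbb C$ is unbounded. Replacing $\xi_i$ by $G_j(\xi_i)$ shows that $\mu_jK_\infty\subset K_\infty$. Hence $K_\infty=\mathbb C^*$.

The point $\infty$ is a repelling fixed point of $M_f$, with multiplier $1/m$. By the Koenigs–Poincaré linearization theorem [12, §8], the limit

$$\Psi(w)=\lim_{n\to\infty}M_f^n(w/m^n)$$

exists locally uniformly on $\mathbb C^*$ in the spherical metric, and $u\mapsto\Psi(1/u)$ extends to a nonconstant meromorphic function on $\mathbb C$. By Liouville's theorem, $\Psi$ has dense range. If $m^{n_i}\xi_i\to w$ as above, then $\Psi(w)=\lim M_f^{n_i}(\xi_i)\in K$. So $K$ is dense as well as closed. □

The passage from the absence of common trapping regions to almost sure convergence follows Sumi's strategy [15].

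*Proof of Theorem 2.1.* **Admissibility.** The formulas (2.2) use the evaluations of at most three steps of $M$, and they satisfy (b1) and (b2). In the situation of (b3), let $e_i=|M_f^i(x)-\alpha|$. After decreasing $\varepsilon$ and $\rho$, we have $e_{i+1}\le Ce_i^p\le e_i/2$, and both $|\Delta|$ and $|h|$ at $M_f^i(x)$ lie between $e_i/2$ and $2e_i$. The terms added to $M_f$ in (2.2) are therefore bounded by constant multiples of

$$e_2(e_0/e_1)^4\le Ce_1^{p-4}e_0^4\le Ce_0^p\qquad\text{and}\qquad e_1\le Ce_0^p.$$

This proves (b3). By rescaling, each zero $\alpha$ of $f$ is the center of an open disc on which

$$|G_j(x)-\alpha|\le C_f|x-\alpha|^p\le\tfrac12|x-\alpha|,\qquad j=0,\dots,4.$$

Let $V$ be the union of these discs. It remains to show that the sequence enters $V$ almost surely.

**The points that cannot reach $V$.** Let $K$ be the set of points of the sphere that no composition of the $G_j$ sends into $V$. It is closed and invariant, it contains $\infty$, and it misses $V$. By Lemma 2.3, $K\cap\mathbb C$ is bounded.

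The accumulation points of $K$ thus form a compact subset of $\mathbb C$. This subset is invariant, because the $G_j$ are continuous and finite-to-one. By Lemma 2.2 it is empty, so $K$ is finite. Applying Lemma 2.2 to the forward orbit of a point $\xi\in K\cap\mathbb C$ shows that some composition sends $\xi$ to $\infty$.

**Return from infinity.** Since $e^{1-m}\le1/m$, we have for $j=1,2,3$

$$|\mu_j|\le m^{-2}\big(1+\Lambda(1-m)\big)\le m^{-2-\Lambda}.$$

Also $|\mu_0|,|\mu_4|\le m$. Therefore

$$\sum_j\kappa_j\log|\mu_j|\le\big(1-(\kappa_1+\kappa_2+\kappa_3)(\Lambda+3)\big)\log m<0.$$

Choose $\eta>0$ with $\eta+\sum_j\kappa_j\log|\mu_j|<0$, and let $c=\frac12\min_j|\mu_j|$. Take $R$ so large that $K\cap\mathbb C\subset U(0,cR)$ and

$$c|x|\le|G_j(x)|\le e^\eta|\mu_j||x|\qquad(|x|\ge R,\ 0\le j\le4).$$

By the strong law of large numbers, a sequence starting in $\{R<|x|<\infty\}$ leaves this set almost surely. When it does, it lands in the annulus $\mathcal A=\{cR\le|x|\le R\}$.

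**The probability of success.** Let $\phi(x)$ be the probability of reaching $V$ from $x$. This function is lower semicontinuous, and it is positive outside $K$. So it has a positive lower bound on each compact set that misses $K$, and in particular on $\mathcal A$. By the preceding step it has a positive lower bound on $\{R<|x|<\infty\}$.

For each $\xi\in K\cap\mathbb C$, one fixed composition sends a punctured neighborhood of $\xi$ into the latter set. Consequently

$$\inf_{\mathbb C\setminus K}\phi>0.\tag{2.6}$$

Let $E_f$ consist of the points that some composition, possibly the empty one, sends into $K$ or to a point where one of the formulas (2.2) is undefined. This set is countable. If $x_0\notin E_f$, all iterates are defined and lie in $\mathbb C\setminus K$.

Since $V$ is invariant, $\phi(x_n)$ is the conditional probability of ever reaching $V$, given $j_0,\dots,j_{n-1}$. By Lévy's zero–one law it converges almost surely to the indicator of that event. By (2.6) the limit cannot be zero. □

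**Remark 2.4.** (i) For (1.2)–(1.4), the method $G_0$ uses four evaluations and the others use at most twelve. Taking $\kappa_0$ near $1$ brings the mean cost per step as close to four as we wish.

(ii) Arbitrarily high orders are possible. The composition of $r\ge2$ Newton steps is admissible of order $2^r$ and satisfies (c) with $m_d=(1-1/d)^r$.

(iii) By Fubini's theorem, almost every fixed sequence $(j_n)$ succeeds for almost every pair $(f,x_0)$, in all degrees $d\ge2$ at once. No periodic sequence has this property, by McMullen's theorem.

## 3. Non-convergence for systems

A *switching sequence* for $F$ and a family of methods is any sequence, finite or infinite, in which each $x_{n+1}$ equals $M_F(x_n)$ for some method $M$ of the family. The choice of $M$ is unrestricted. It may use norms, the whole history, or even the solution.

**Theorem 3.1.** *Let $k\ge2$, and let a finite family of admissible methods in $\mathbb C^k$ be given. Then there are a polynomial automorphism $P$ of $\mathbb C^k$ with $\det P'\equiv1$ and a nonempty bounded open set $\Omega_0$ with the following property. For every $d\ge\deg P$ and every $F\in\mathcal P_d$ sufficiently close to $P$, the map $F$ has no zero in $\overline{\Omega}_0$, and every switching sequence that starts in $\Omega_0$ remains in $\Omega_0$.*

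The main step is to show that, on data where $F$ looks like a translation near each evaluation point, an admissible method reduces to a linear scheme with scalar coefficients. That affine invariance restricts the form of a method is known for numerical integrators [9]. Here we must also exclude poles, and allow formulas that take the form $0/0$ on the data in question.

We use two interpolation tools. Fix a method (2.1), and put $D=q(s+1)$ and $N=D^2$.

**Cutoff polynomials.** Let $Z_1,Z_0\subset U(0,1)$ contain at most $q$ points in all and be at distance at least $\delta\in(0,1]$ from each other. For $a\in Z_1$ and $b\in Z_0$, let $\lambda_{ab}$ be a complex affine function with $\lambda_{ab}(a)=1$, $\lambda_{ab}(b)=0$ and gradient of norm $1/\|a-b\|$. Set

$$\chi=1-\prod_{a\in Z_1}\Big(1-\prod_{b\in Z_0}\lambda_{ab}^{s+1}\Big)^{s+1}.\tag{3.1}$$

Then $\chi$ equals $1$ on $Z_1$ and $0$ on $Z_0$, and its derivatives of orders $1,\dots,s$ vanish on both sets. Its $C^1$ norm on $U(0,2)$ is at most $C_1\delta^{-N}$, where $C_1$ depends only on $q$ and $s$.

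**Kergin interpolation** [8, 11]. For points $z_0,\dots,z_l$, not necessarily distinct, put

$$\mathcal KF(z)=\sum_{j=0}^l\int_{\Sigma_j}F^{(j)}(\theta_0z_0+\dots+\theta_jz_j)(z-z_0,\dots,z-z_{j-1})\,d\theta,\tag{3.2}$$

where $\Sigma_j$ is the standard simplex, of volume $1/j!$. The operator $\mathcal K$ is a linear projection onto $\mathcal P_l$. At each point listed at least $s+1$ times, $J^s\mathcal KF=J^sF$. For polynomial $F$ these statements are polynomial identities, so they hold over $\mathbb C$. Moreover, $\mathcal KF$ depends polynomially on $F$ and the points.

We now allow different evaluation points to use different maps. Given labels $a(1),a(2),\dots$ and a tuple $\mathbf P=(P_1,P_2,\dots)$ of elements of $\mathcal P_D$, define

$$Y_1=x,\qquad Y_{i+1}=R_i\big(x,J^sP_{a(1)}(Y_1),\dots,J^sP_{a(i)}(Y_i)\big).\tag{3.3}$$

These are rational functions of $(x,\mathbf P)$. Indeed, the formulas are defined when all $P_a$ equal the Kergin interpolant of the map in (b1) at its evaluation points, each listed $s+1$ times. A rational function is *regular* at a point if its reduced denominator does not vanish there.

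For vectors $g=(g_1,g_2,\dots)$, write $\mathbf T_g=(\mathrm{id}-g_1,\mathrm{id}-g_2,\dots)$.

**Lemma 3.2.** *Let $k\ge2$ and let $M$ be admissible. The labels can be chosen so that the following hold.*

1. *Each $Y_i$ is regular at every point $(x,\mathbf T_g)$, and its value there is a form*
$$L_i(x,g)=t_ix+\sum_b\beta_{ib}g_b,\qquad t_i+\sum_b\beta_{ib}=1,$$
*with constant scalar coefficients.*
2. *If $\ell_1=x,\ell_2,\dots$ are the distinct forms among $L_1,L_2,\dots$, in order of first appearance, then $L_i=\ell_{a(i)}$. The form $\ell_a$ involves only $x,g_1,\dots,g_{a-1}$.*
3. $t_{q+1}=0$.

*Proof.* An invertible affine map $L$ with linear part $A$ acts on the data by

$$(x,P_1,P_2,\dots)\mapsto(Lx,\ A\circ P_1\circ L^{-1},\ A\circ P_2\circ L^{-1},\dots).$$

This action sends $\mathrm{id}-g_a$ to $\mathrm{id}-Lg_a$. We prove statements 1 and 2 by induction on $i$, together with the assertion that $Y_i$ commutes with the action. For $Y_1=x$ all this is clear. Suppose it holds for $Y_1,\dots,Y_i$, with distinct forms $\ell_1,\dots,\ell_r$.

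**Step 1: invariance.** For generic $(x,\mathbf P)$, points $Y_j$ with different labels are distinct. By (3.1), a single polynomial map $F$ then satisfies $J^sF(Y_j)=J^sP_{a(j)}(Y_j)$ for all $j\le i$. Hence $Y_{i+1}=y_{i+1}(x,F)$. The map $A\circ F\circ L^{-1}$ plays the same role for the transformed data. By (b2), $Y_{i+1}$ commutes with the action.

**Step 2: coordinates.** We replace $(x,g_1,\dots,g_r)$ by linear coordinates $(g_1,v_1,\dots,v_r)$, defined recursively. Put $v_1=x-g_1$. Suppose $a\ge2$ and $v_1,\dots,v_{a-1}$ have been defined. For $b\le a$ we can write

$$\ell_b=g_1+\sum_{l<a}c_{bl}v_l .$$

For $b<a$, let $\sigma(a,b)=\sigma(b,a)$ be the least $l$ with $c_{al}\ne c_{bl}$. Thus $\sigma(a,b)<a$. Choose an index $a^-<a$ that maximizes $\sigma(a,a^-)$, and put $v_a=g_a-g_{a^-}$.

For $l\ge2$, let $S_l$ be the set of those $a$ for which $l$ occurs in the chain $a,a^-,(a^-)^-,\dots,1$. Then

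$$g_a=g_1+\sum_{l\ge2:\ a\in S_l}v_l.\tag{3.4}$$

We claim that

$$a\in S_l,\ b\notin S_l\quad\Longrightarrow\quad\sigma(a,b)<l.\tag{3.5}$$

Equivalently, if $b<a$ and $\sigma(a,b)\ge l$, then $S_l$ contains both or neither of $a,b$. We use induction on $a$. Since $a>\sigma(a,b)\ge l$, we have $a\in S_l$ if and only if $a^-\in S_l$. Also $\sigma(a,a^-)\ge\sigma(a,b)\ge l$. So either $a^-=b$, or $\sigma(a^-,b)\ge l$ and the induction hypothesis applies.

**Step 3: regularity on nearly linear data.** Fix any integer $B>N$, and consider the points $(x,g)$ given by

$$g_1=0,\qquad v_l=t^{B^l}w_l,\qquad \tfrac12<\|w_l\|<2\qquad(1\le l\le r).\tag{3.6}$$

We show that $Y_{i+1}$ is regular at $(x,\mathbf T_g)$ for all sufficiently small $t>0$, uniformly in the $w_l$.

For such $t$, there is a constant $c>0$ with $\|\ell_a-\ell_b\|\ge c\,t^{B^{\sigma(a,b)}}$ for all $a\ne b$. Let $(x',\mathbf P)$ be a point near $(x,\mathbf T_g)$ at which (3.3) is defined up to $Y_{i+1}$. By the induction hypothesis, $Y_j(x',\mathbf P)$ is near $\ell_{a(j)}(x,g)$ for $j\le i$.

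Apply (3.1) to these $i$ points. Let $\chi_l$ equal $1$ at the points with label in $S_l$ and $0$ at the others. Let $\psi_a$ equal $1$ at the points with label $a$ and $0$ at the others. By (3.4), the polynomial map

$$F=\mathrm{id}-\sum_{l=2}^r\chi_lv_l+\sum_{a=1}^r\psi_a\,(P_a-\mathrm{id}+g_a)$$

satisfies $J^sF(Y_j)=J^sP_{a(j)}(Y_j)$ for $j\le i$. So $Y_{i+1}(x',\mathbf P)=y_{i+1}(x',F)$.

By (3.5), the $C^1$ norm of $\chi_lv_l$ on $U(0,2)$ is $O(t^{B^l-NB^{l-1}})$, which tends to zero with $t$. For fixed $t$, the last sum tends to zero as $(x',\mathbf P)\to(x,\mathbf T_g)$. Thus $F$ is as close to the identity as we please in $C^1(U(0,2))$. It has a zero near $0$, and $x'$ is near $0$ as well. Condition (b3) now gives $\|Y_{i+1}(x',\mathbf P)\|\le2$. A complex rational function that is bounded near a point is regular there.

**Step 4: regularity for all $(x,g)$.** Let $Q$ be the least common denominator of the components of $Y_{i+1}$. Let $Q_0(v_1,\dots,v_r)$ be the polynomial $Q(x,\mathbf T_g)$ with $g_1=0$. By Step 3, $Q_0\not\equiv0$.

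Suppose that $Q$ vanishes at some point $(x,\mathbf T_g)$. By Step 1, its zero set is invariant under translations and dilations. This set is closed, so $Q_0(0)=0$. Take $B>\max(N,\deg Q_0)$ and expand in powers of $t$:

$$Q_0(t^Bw_1,\dots,t^{B^r}w_r)=t^\nu\big(Q_1(w)+O(t)\big),\qquad Q_1\not\equiv0 .$$

By uniqueness of expansions in base $B$, the polynomial $Q_1$ is homogeneous in each vector $w_l$ separately. It is not constant, since $Q_0(0)=0$.

**Because $k\ge2$**, a homogeneous polynomial of positive degree on $\mathbb C^k$ vanishes at some unit vector. So $Q_1$ has a zero in the connected open set $\{\frac12<\|w_l\|<2,\ 1\le l\le r\}$. But by Step 3, $Q_1$ is a locally uniform limit of holomorphic functions with no zeros in that set. This contradicts Hurwitz's theorem. Hence $Y_{i+1}$ is regular at every $(x,\mathbf T_g)$.

**Step 5: linearity.** The map $(x,g)\mapsto Y_{i+1}(x,\mathbf T_g)$ is rational and has no poles, so it is a polynomial. It commutes with dilations, so it is linear. It commutes with $GL_k(\mathbb C)$, so its coefficients are scalars. It commutes with translations, so they sum to one. If the resulting form $L_{i+1}$ equals some $\ell_a$, put $a(i+1)=a$. Otherwise put $a(i+1)=r+1$. This completes the induction.

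Finally, take all $P_a$ equal to one map $F\in\mathcal P_D$. Let $(x',F)\to(x,\mathrm{id})$ through the dense set on which the method is defined. For $\|x\|<\rho$, condition (b3) gives $\|t_{q+1}x\|\le C\|x\|^p$. Since $p>1$, we get $t_{q+1}=0$. □

*Proof of Theorem 3.1.* **A finite invariant set.** Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $\zeta\in\mathbb C$ put

$$\zeta^+=\begin{cases}\zeta+1,&\zeta\in\{0,1,2,\dots\},\\ \zeta,&\text{otherwise},\end{cases}\qquad\qquad\gamma(\zeta\mathbf e_1)=(\zeta-\zeta^+)\mathbf e_1.$$

The map $\zeta\mapsto\zeta^+$ is injective and omits $0$. The map $\gamma$ takes only the values $0$ and $-\mathbf e_1$.

For a method of the family and a point $x\in\mathbb C\mathbf e_1$, define successively

$$g_a=\gamma\big(\ell_a(x,g_1,\dots,g_{a-1})\big).\tag{3.7}$$

Since $t_{q+1}=0$, the point $L_{q+1}(x,g)$ takes only finitely many values as $x$ varies. Let $X\subset\mathbb C\mathbf e_1$ be the set of these values over all methods of the family. Let $Z$ be the set of all points $\ell_a(x,g)$ that arise from these methods and from $x\in X$. Both sets are finite, and $X\subset Z$.

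**The automorphism.** Let $D_*$ be the largest of the numbers $D$ in the family. We construct $P$ so that

$$P(z+u)=z+u-\gamma(z)+O(\|u\|^{D_*+1})\qquad(z\in Z).\tag{3.8}$$

As is usual in interpolation by automorphisms [2], we compose shears. Choose polynomials $\varphi_1,\varphi_2,\varphi_3$ in one variable with

$$\varphi_1(\zeta)=\zeta,\qquad\varphi_2(\zeta)=\zeta^+-\zeta,\qquad\varphi_3(\zeta^+)=-\zeta\qquad(\zeta\mathbf e_1\in Z),$$

whose derivatives of orders $1,\dots,D_*$ vanish at the indicated points. This is possible for $\varphi_3$ because $\zeta\mapsto\zeta^+$ is injective. Let $P$ be the result of applying, in this order,

$$z\mapsto z+\varphi_1(z_1)\mathbf e_2,\qquad z\mapsto z+\varphi_2(z_2)\mathbf e_1,\qquad z\mapsto z+\varphi_3(z_1)\mathbf e_2 .$$

In the first two coordinates these maps send $(\zeta,0)$ to $(\zeta,\zeta)$, then to $(\zeta^+,\zeta)$, then to $(\zeta^+,0)$. So $P$ is a polynomial automorphism with Jacobian determinant one that satisfies (3.8). It has no zero in $Z$.

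**The methods near $X$.** Fix a method, a point $x\in X$, the vectors (3.7), and $d\ge\deg P$. We claim that there are holomorphic maps $\tilde y_i$ on a neighborhood of $(x,P)$ in $\mathbb C^k\times\mathcal P_d$ that agree with $y_i$ wherever $y_i$ is defined and satisfy

$$\tilde y_i(x',P)=L_i(x',g)+O(\|x'-x\|^2).\tag{3.9}$$

This is clear for $i=1$. Suppose it holds up to $i$. For each label $a$ used so far, let $P_a(x',F)\in\mathcal P_D$ be the Kergin interpolant of $F$ at the points $\tilde y_j(x',F)$ with $j\le i$ and $a(j)=a$, each listed $s+1$ times. It depends holomorphically on $(x',F)$.

When $F=P$, these points are within $O(\|x'-x\|)$ of $\ell_a(x,g)\in Z$. The interpolation reproduces affine maps, because $s\ge1$, and it involves only derivatives of order less than $D$. So (3.2) and (3.8) give

$$P_a(x',P)=\mathrm{id}-g_a+O(\|x'-x\|^2).$$

By Lemma 3.2, the map

$$\tilde y_{i+1}(x',F)=Y_{i+1}\big(x',P_1(x',F),P_2(x',F),\dots\big)$$

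is holomorphic near $(x,P)$ and satisfies (3.9). Wherever $y_{i+1}$ is defined, the computations (2.1) and (3.3) use identical data, so $\tilde y_{i+1}=y_{i+1}$. This proves the claim.

For $i=q+1$, the main term in (3.9) is a point of $X$ that does not depend on $x'$. Let $\Omega_0$ be the union of the balls $U(x,\delta)$, $x\in X$. For small $\delta$, the map $P$ has no zero in $\overline\Omega_0$, and for every method $\tilde y_{q+1}(\cdot,P)$ sends $\overline\Omega_0$ to within $\delta/2$ of $X$. By continuity and compactness, if $F$ is close to $P$, then $F$ has no zero in $\overline\Omega_0$ and each $\tilde y_{q+1}(\cdot,F)$ sends $\overline\Omega_0$ into $\Omega_0$. □

**Remark 3.3.** The last part of the proof uses only (3.8). This condition can also be met by a map $(f(z_1),z_2,\dots,z_k)$, with $f$ obtained by Hermite interpolation. So the obstruction extends to scalar methods that are the first component of admissible methods for systems, applied to such maps. In particular, the five methods (2.2) cannot all be extended to admissible methods for systems in this way.

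Call a family *complete* if, for each $d\ge2$, the pairs $(F,x_0)$ from which some switching sequence converges to a zero of $F$ are dense in $\mathcal P_d\times\mathbb C^k$. Theorems 2.1 and 3.1 and Remark 2.4(ii) give the following.

**Corollary 3.4.** *A finite complete family of admissible methods in $\mathbb C^k$ exists if and only if $k=1$. For $k=1$ there are such families with five members and arbitrarily high order.*

## 4. Numerical examples

All computations below are exact.

**Example 4.1.** For the polynomial of Example 1.1,

$$f'(x)=1+\tfrac{15}2x^2(3x-2)^2.$$

Hence

$$f(0)=-1,\qquad f(1)=1,\qquad f'(0)=f'(\tfrac23)=1,\qquad f''(0)=f''(\tfrac23)=0.$$

Starting (1.1) at $x_0=0$ gives $y_0=\frac23$, $T_0=1$, $z_0=1$ and $x_1=1-f(1)=0$. The derivatives of $T_0$, $z_0$ and $f'(x_0)$ with respect to $x_0$ vanish at $0$, so the derivative of $x_1$ vanishes too. Thus $0$ is a superattracting fixed point for every pair of weights that are holomorphic near $1$ with $W_1(1)=W_2(1)=1$.

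**Example 4.2.** The same polynomial has simple complex zeros. Indeed, modulo $5$ the polynomial $2f$ becomes $2x^5+2x-2$, which has the same degree and has derivative $2$. So Theorem 2.1 applies, with $M$ any of (1.2)–(1.4).

Near the false solution $0$ we have $h(0)=-1$ and $\Delta(x)=-x+O(x^2)$. Therefore

$$G_4(x)=-\frac1x+O(1).$$

The closer the iterates come to the false solution, the farther one application of $G_4$ sends them.

**Example 4.3.** Let $k\ge2$, and let $P$ be the composition of shears in Section 3 for $Z=\{0,-\frac23\mathbf e_1,-\mathbf e_1\}$ and $D_*=2$. At these three points $P'=I$ and $P''=0$, and the values of $P$ are $\mathbf e_1$, $-\frac23\mathbf e_1$ and $-\mathbf e_1$.

From $x_0=0$, each of (1.2)–(1.4) gives $y_0=-\frac23\mathbf e_1$, $z_0=-\mathbf e_1$ and $x_1=0$. As in Example 4.1, this fixed point is superattracting. Yet $P$ has exactly one zero, and $P'$ is invertible everywhere.

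## 5. Conclusion

We studied memoryless, affine invariant rational methods with a uniform ball of superlinear convergence. For one complex polynomial with simple zeros, random switching among five such methods of order six converges almost surely outside a countable set of initial points. For complex polynomial systems of unrestricted degree, no finite family and no switching rule can achieve this.

We have not bounded the number of steps before the convergence ball is reached, and we do not claim that five is the least possible number of methods. Theorem 3.1 does not cover methods with memory, linearly convergent damped steps, or formulas that contain norms. It shows that a generally convergent solver for systems must go beyond finitely many admissible steps.
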